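\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\scope}{\mathrm{scope}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\PS}{\mathrm{Pr}_{\cS}}
\newcommand{\PB}{\mathrm{Pr}_{\cB}}

\title{On the Hidden Variables Needed to Convert\\
Sum-Product Networks Exactly into Bayesian Networks}
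\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Melibari and Poupart showed that a complete and decomposable Sum-Product Network (SPN) has an equivalent Bayesian Network (BN) of polynomial size if the conditional distributions are stored as Algebraic Decision Diagrams. Their BN has a hidden variable for each sum node. We determine how far this hidden layer can be reduced. Consider SPNs with real weights and size at most $N^\gamma$ over $N$ Boolean variables, for a fixed $\gamma>1$. The smallest exactly equivalent BN with $b$ hidden bits has worst-case size $N^{\Theta(N/(b+\log N))}$, for every $b$ up to a small constant times $N/\log\log N$. For SPNs of size at most $N\log^3N$, the number of hidden bits that is necessary and sufficient for polynomial size is $\Theta(N\log\log N/\log N)$. The lower bounds hold for every graph structure. They count only the distinct numbers in the conditional distributions, so neither context-specific independence nor parameter tying avoids them. The hard SPNs have doubly exponentially small weights, and we show that a bound of this kind is impossible with rational weights of polynomial bit length.
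\end{abstract}

\section{Introduction}
Sum-Product Networks (SPNs) \citep{poon} were at first believed to be exponentially more compact than Bayesian Networks (BNs). \citet{zhao} showed that this belief fails once the conditional probability distributions (CPDs) are stored as Algebraic Decision Diagrams (ADDs). A complete and decomposable SPN $\cS$ over $N$ Boolean variables then has an equivalent BN of size $O(N|\cS|)$.

The conversion uses a second resource besides ADDs. Each sum node becomes a hidden variable, so the hidden variables may far outnumber the observable ones. They carry no meaning in the application, and a learner has to discover them without observing them. Later conversions were designed to introduce fewer \citep{butz}, but we know of no result that says how many are needed. It is conceivable that very few would do, since one may also connect the observable variables, order them in the best way, and give them complicated ADDs. The usual examples do not exclude this. For instance, the uniform distribution on strings of even parity needs hidden variables to be compact with tables, and needs none with ADDs.

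We show that almost linearly many hidden bits are needed, and we find the trade-off between their number and the size of the BN. As in \citet{zhao}, the conversion is exact and a real weight has unit size.

We make three contributions. First, we construct SPNs of polynomial size for which every equivalent BN with $b$ hidden bits contains $N^{\Omega(N/(b+\log N))}$ different numbers, for all $b$ up to a small constant times $N/\log\log N$. Second, we give a conversion that matches this bound up to the constant in the exponent. It reaches polynomial size with $O(N)$ hidden bits, however many sum nodes the polynomial-size SPN has. Third, we examine the role of the very small weights in our examples. They can be replaced by the weights $1/2$ and $1$ if the SPN need only be consistent. For decomposable SPNs, an argument that counts numbers cannot do without weights of great bit length.

\section{Related Work}
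The reading of sum nodes as hidden variables goes back to \citet{poon}. Both \citet{zhao} and \citet{peharz17} turn it into a BN with one hidden variable per sum node. \citet{butz} let sum nodes with the same layer and scope share a variable, and prove that their graph is a minimal independence map. That is minimality of the edges for a given set of hidden variables. For circuits that respect a common variable tree, \citet{zhang} obtain a tree-shaped BN with $O(N)$ hidden variables, and hence $O(N\log|\cS|)$ hidden bits. Earlier, \citet{jaeger} compared probabilistic decision graphs with junction trees and related their compactness to hidden variables and context-specific independence. In the opposite direction, \citet{martens} prove lower bounds on the size of SPNs.

The closest trade-off that we know is propositional. \citet{emdin}, using the coding lemma of \citet{ppz}, show that a CNF encoding of parity with $b$ auxiliary variables has $\Omega(2^{N/(b+1)}/N)$ clauses. Their proof depends on the weakness of a single clause. In our setting a CPD may select its entry by an arbitrary function of its parents, so we need a different argument. It starts from the classical passage from $(+,\times)$ to $(\min,+)$ computation; see \citet{jerrum} for the relation between the two.

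The expansion in our upper bound is borrowed from depth reduction for arithmetic circuits \citep{vsbr,av,tavenas}, whose multilinear form is due to \citet{kos}. What we add there is an encoding of the terms by hidden variables with small ordered ADDs.

\section{Preliminaries}
We write $1:N$ for $\{1,\ldots,N\}$, and $\log$ has base 2. The observable variables $X_1,\ldots,X_N$ are Boolean, and $\bx$ is an assignment to all of them.

\subsection{Bayesian Network}
A BN $\cB$ is a directed acyclic graph (DAG) with a CPD at each node. Its nodes are the observable variables and possibly some hidden variables, each with a finite domain of at least two values. The probability $\PB(\bx,\bh)$ is a product of one entry from each CPD, and $\PB(\bx)=\sum_{\bh}\PB(\bx,\bh)$. Because CPDs are normalized, the product of the entries along an initial segment of a topological order is the marginal probability of that segment.

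\begin{definition}
The number of \emph{hidden bits} $b(\cB)$ is the logarithm of the number of joint assignments $\bh$. We write $V(\cB)$ for the number of distinct positive reals that occur as CPD entries.
\end{definition}
Note that $\cB$ has at most $b(\cB)$ hidden variables.

\subsection{Algebraic Decision Diagram}
An ADD \citep{bahar} is a rooted DAG whose terminals hold real numbers. Each internal node tests a variable and has one outgoing edge per value. A collection of ADDs is \emph{ordered} if all their paths test variables in one common order. The product of two ordered ADDs has an ordered ADD whose size is at most of the order of the product of their sizes. Following \citet{zhao}, the ADD of a CPD ends with a test of the variable that owns the CPD, and $|\cB|$ is the size of the graph plus the sizes of all ADDs. In particular, $V(\cB)$ and every domain size are at most $|\cB|$.

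\subsection{Sum-Product Network}
An SPN $\cS$ is a rooted DAG of products and nonnegatively weighted sums whose leaves are indicators $\ind_{x_n}$ and $\ind_{\bar x_n}$. Its size $|\cS|$ counts nodes and edges. If the root computes $f_\cS$, then $\PS(\bx)=f_\cS(\bx)/Z$, where $Z=\sum_\bx f_\cS(\bx)$. The \emph{scope} of a node is the set of variables that occur below it.

An SPN is \emph{complete} if the children of each sum have equal scopes, and \emph{decomposable} if the children of each product have disjoint scopes. It is \emph{consistent} if two different children of a product never reach opposite indicators of one variable. It is \emph{selective} if on each $\bx$ at most one child of each sum is nonzero.

We say that $\cB$ is \emph{within a factor $\rho$} of $\cS$ if $\PS(\bx)/\rho\le\PB(\bx)\le\rho\,\PS(\bx)$ for all $\bx$. It is \emph{equivalent} to $\cS$ if this holds with $\rho=1$.

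\section{Main Results}
We state the two bounds and their consequences, and prove them in the subsections that follow.

\begin{theorem}\label{thm:lower}
Let $c=10^{-9}$, let $N$ be sufficiently large, and let $1\le\tau\le\sqrt N$ be an integer. There is a complete, decomposable and selective SPN $\cS_{N,\tau}$ over $N$ Boolean variables, of size $O(\tau2^\tau N\log^2N)$, with the following property. If a BN $\cB$ is within a factor $2^{2^N}$ of $\cS_{N,\tau}$ and has $b\le cN/\log(2\tau)$ hidden bits, then
\[
V(\cB)\ \ge\ 2^{\,c\tau N/(b+\tau)}.
\]
The weights of $\cS_{N,\tau}$ are powers of $1/2$ whose exponents are integers of $O(\tau N)$ bits.
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $\cS$ be a complete and decomposable SPN of size $s$ over $N$ Boolean variables, and let $m\in1:N$.
\begin{enumerate}
\item There is an equivalent BN of size $2^ms^{O(1)}$ with $O\big(\frac Nm\log\frac{2sm}N\big)$ Boolean hidden variables. For $m=N$ it has none.
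\item For each integer $a\ge1$, there is an equivalent BN of size $2^ms^{O(a)}$ with at most $\lceil 2N/(am)\rceil$ hidden variables.
\end{enumerate}
In both cases the ADDs are ordered.
\end{theorem}

\begin{corollary}\label{cor:tradeoff}
Fix $\gamma>1$. Over all complete and decomposable SPNs with real weights and size at most $N^\gamma$, the worst-case size of the smallest equivalent BN with ADDs is
\begin{enumerate}
\item $N^{\Theta(N/(b+\log N))}$ if at most $b$ hidden bits are allowed, where $0\le b\le cN/(2\log\log N)$;
\item $2^{\Theta(\sqrt{(N\log N)/k})}$ if at most $k$ hidden variables with arbitrary finite domains are allowed, where $1\le k\le N/(\log N\,(\log\log N)^2)$.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:poly}
Consider exact conversions of complete and decomposable SPNs with real weights into BNs with ADDs of size polynomial in $N$. For SPNs of size at most $N\log^3N$, the number of hidden bits that is necessary and sufficient in the worst case is $\Theta(N\log\log N/\log N)$. For SPNs of size at most $N^\gamma$, with $\gamma>1$ fixed, $\Omega(N/\log\log N)$ hidden bits are necessary and $O(N)$ are sufficient.
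\end{corollary}

\citet{zhao} also convert SPNs that are only consistent. For those, the lower bound needs no small weights.

\begin{corollary}\label{cor:consistent}
The lower bound of Thm.~\ref{thm:lower} also holds for a complete and consistent SPN over $N+1$ variables that has size $O(\tau^22^\tau N\log^2N)$ and only the weights $1/2$ and $1$.
\end{corollary}

\begin{remark}
Thm.~\ref{thm:lower} assumes nothing about the graph of $\cB$. It covers tables, trees, unordered ADDs and every other format that stores the entries that it returns.
\end{remark}

\begin{remark}
In a selective SPN, the branch taken at each visited sum node is a function of $\bx$. The hidden variables are therefore needed even when they describe no uncertainty that remains after $\bx$ is seen.
\end{remark}

\subsection{The Hard SPN}
The idea is to make $-\log f_\cS(\bx)$ a number with $\tau$ digits in a huge base. The last variables in the order of the BN are split into $\tau$ short epochs. The $i$th digit is settled in epoch $i$, but its value also depends on many early variables. We will see that the BN must produce this digit with the few CPD entries of that epoch, unless its hidden state anticipates the digit. Since the SPN is fixed before the order is known, part of $\bx$ tells the SPN which variables belong to which epoch.

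Fix $N$ and $\tau$. Call a power of two $g$ \emph{admissible} if $1600\log(2\tau)\le g\le N/(600\tau)$. For admissible $g$, put
\[
r=\lfloor N/(6\tau g)\rfloor,\qquad t=\lfloor r/100\rfloor,\qquad T=\tau t .
\]
Then $r\ge100$, and
\begin{equation}\label{eq:params}
\frac N{12}\le r\tau g\le\frac N6,\qquad \frac{N}{2400g}\le T\le\frac N{600g}.
\end{equation}

We give roles to $N$ \emph{slots}, numbered $1:N$. There are $r$ disjoint \emph{blocks}. A block consists of $\tau g$ \emph{value} slots and $\tau$ \emph{cells}. A cell consists of $g$ \emph{candidate} slots and an \emph{address} of $\lceil\log(g\tau+1)\rceil\le g$ slots. The remaining slots, of which there are at least $N/2$, are \emph{tags}. Each pair $(p,i)$ with $p\in1:g$ and $i\in1:\tau$ is named by its own nonzero address word. The other words name nothing.

Suppose that every slot holds a bit. A cell \emph{outputs} $i$ if its address names a pair $(p,i)$ and its $p$th candidate holds 1. Otherwise it outputs 0. Let $y_{j,i}=1$ if some cell of block $j$ outputs $i$, and let $y_{j,i}=0$ otherwise. Let $\val_j$ be the sum of $2^{n-1}$ over the value slots $n$ of block $j$ that hold 1. Define
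\begin{equation}\label{eq:digits}
d_i=\sum_{j=1}^ry_{j,i}\val_j,\qquad
\lambda_i=2^{(N+5)(\tau+1-i)},\qquad
F_i=\sum_{l=1}^i\lambda_ld_l .
\end{equation}
The digits satisfy $0\le d_i<2^N$. We use the formula for $\lambda_i$ also at $i=\tau+1$.

\begin{definition}
A \emph{copy} $C$ with parameter $g$ is a bijection between the variables and the slots, together with a prescribed bit for each variable in a tag slot. The bijection makes the quantities in Eq.~\ref{eq:digits} functions of $\bx$. We set $f_C(\bx)=2^{-F_\tau(\bx)}$ if $\bx$ has all the prescribed bits, and $f_C(\bx)=0$ otherwise.
\end{definition}

\begin{lemma}\label{lem:size}
The function $f_C$ has a complete, decomposable and selective SPN of size $O(\tau2^\tau N)$.
\end{lemma}
\begin{proof}
Number the variables by their slots. In each cell, build the indicators of all address words along a binary trie, in size $O(g\tau)$. Using prefix and suffix products, build in size $O(g)$ the product of $\ind_{x_n}+\ind_{\bar x_n}$ over all candidates, and the $g$ such products that omit one candidate. The assignments of the cell split into $O(g\tau)$ cases, according to the address and the bit of the named candidate, if there is one. The indicator of each case is a product of at most three existing nodes, and its scope is the whole cell. Summing cases gives the indicator of each output.

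For each $l\in1:\tau$ and $\by\in\{0,1\}^\tau$, build the indicator that $\by$ is the set of nonzero outputs of the first $l$ cells of the block. For $l>1$, it is a sum of disjoint cases, each the product of an indicator for the first $l-1$ cells and an output indicator of cell $l$. Nodes that are identically zero are omitted. This takes size $O(\tau^22^\tau)$. The factor of block $j$ in $2^{-F_\tau}$ is
\begin{equation}\label{eq:block}
\sum_{\by}\ind[(y_{j,i})_{i}=\by]\prod_{n}\Big(\ind_{\bar x_n}+2^{-2^{n-1}\sum_iy_i\lambda_i}\,\ind_{x_n}\Big),
\end{equation}
where $n$ ranges over the value slots of the block. This adds size $O(2^\tau\tau g)$. A block thus costs $O(\tau^22^\tau g)$ in all. Finally, multiply the $r$ blocks and the tag indicators. Every sum above has children with equal scopes and disjoint supports, and every product has children with disjoint scopes.
\end{proof}

Given $g$ and an ordering of the observable variables, call the last $T$ variables the \emph{tail} and the others the \emph{head}. Split the tail into $\tau$ consecutive \emph{epochs} of $t$ variables each.

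\begin{definition}
A subset $G$ of the tail is \emph{usable} in a copy with parameter $g$ if
\begin{enumerate}
\item each variable of $G$ is a candidate and is the only tail variable in its cell, and
\item variables of $G$ from the same epoch lie in different blocks.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:family}
For large $N$ there is a family of $O(\log^2N)$ copies with two properties.
\begin{enumerate}
\item Any two copies prescribe opposite bits for more than $N/20$ variables.
\item For every admissible $g$ and every ordering, some copy with parameter $g$ has a usable set of size at least $T/20$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each of the at most $\log N$ admissible $g$, take $\lceil10^4\ln N\rceil$ copies with independent, uniformly random bijections and prescribed bits.

The tag sets of two copies are independent random sets of size at least $N/2$. By Hoeffding's inequalities, except with probability $e^{-\Omega(N)}$, they share at least $N/5$ variables and disagree on more than $N/20$ of these. So the first property holds with probability $1-o(1)$.

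For the second, fix $g$ and the ordered tail, and reveal the slots of the tail variables in one copy one at a time. Call a step a \emph{collision} if the variable lands in a cell that contains an earlier tail variable. Call it \emph{fresh} if it is not a collision, the slot is a candidate, and the block contains no earlier variable of the same epoch.

At any step, the cells already touched contain at most $Tg\le r\tau g/100$ candidates. The blocks touched in the current epoch contain at most $t\tau g\le r\tau g/100$. By Eq.~\ref{eq:params}, whatever the past, the step is fresh with probability at least $0.98/12>0.08$. It is a collision with probability at most $2gT/(N-T)<0.01$. Let $D$ be the number of fresh steps minus the number of collisions. Its $T$ increments lie in $[-1,1]$ and have conditional mean at least $0.07$. The Azuma--Hoeffding inequality gives
\[
\Pr(D<T/20)\le\exp\big(-2(0.02T)^2/(4T)\big)=e^{-T/5000}.
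\]
The fresh variables whose cells receive no later tail variable form a usable set. Each collision spoils at most one fresh variable, so this set has size at least $D$.

All copies with parameter $g$ therefore fail with probability at most $N^{-2T}$. There are at most $N^T$ ordered tails for each $g$. Hence the second property fails with probability at most $(\log N)/N$.
\end{proof}

We let $\cS=\cS_{N,\tau}$ be the sum, with unit weights, of the SPNs for the copies in this family. The copies have disjoint supports by the first property. Together with Lemma~\ref{lem:size}, this gives the structure, size and weights claimed in Thm.~\ref{thm:lower}.

\subsection{Lower Bound}
\begin{proposition}\label{prop:fixed}
Let $\cB$ be within a factor $2^{2^N}$ of $\cS$, and write $b=b(\cB)$ and $V=V(\cB)$. For every admissible $g$, either $b\ge T/40$ or $\log V>\tau g/1600$.
\end{proposition}

We prove this through three lemmas. Assume for a contradiction that
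\begin{equation}\label{eq:assume}
b<T/40\qquad\text{and}\qquad\log V\le\tau g/1600 .
\end{equation}
Fix a topological order of all nodes of $\cB$. It orders the observable variables, so Lemma~\ref{lem:family} provides a copy $C$ and a usable set $G$ with $|G|\ge T/20$. From now on all roles and digits refer to $C$. Let $G_i$ be the part of $G$ in epoch $i$, and let $j(Y)$ be the block of a variable $Y\in G$.

Let $\bv$ assign bits to the value variables in the head, and let $\bz\in\{0,1\}^G$. The \emph{test assignment} $\bx(\bv,\bz)$ extends them as follows.
\begin{itemize}
\item The tags take their prescribed bits.
\item If $Y\in G_i$ is the $p$th candidate of its cell, the address of that cell names $(p,i)$.
\item All remaining variables are 0.
\end{itemize}
Since $G$ is usable, the addresses in the second item lie entirely in the head, and
\begin{equation}\label{eq:test}
d_i(\bx(\bv,\bz))=\sum_{Y\in G_i}z_Y\,\val_{j(Y)}(\bv).
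\end{equation}

For each test assignment $\bx$, choose a hidden assignment $\bh(\bx)$ that maximizes $\PB(\bx,\bh)$, and call it the \emph{witness} of $\bx$. For $i\in1:\tau$, let $U_i$ be the initial segment of the topological order that ends with the last variable of epoch $i$. Let $U_0$ end with the last variable of the head. Write $w_i(\bx)$ for the product of the CPD entries of the nodes in $U_i$ under $(\bx,\bh(\bx))$. These entries are positive, because $\PB(\bx)>0$.

The first lemma says that at the end of epoch $i$ this product has accounted for exactly the first $i$ digits.

\begin{lemma}\label{lem:sandwich}
For every test assignment $\bx$ and every $i\in1:\tau$,
\[
\big|\log(Zw_i(\bx))+F_i(\bx)\big|\le\lambda_i/8 .
\]
\end{lemma}
\begin{proof}
Let $\bx'$ be any assignment that agrees with $\bx$ on the head and on epochs $1:i$. Every other copy conflicts with $C$ on more than $N/20>T$ tags, hence on a tag in the head. So every other copy vanishes at $\bx'$.

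The value variables in the tail are 0 in $\bx$, so $\val_j(\bx')\ge\val_j(\bx)$ for all $j$. If $y_{j,l}(\bx)=1$ with $l\le i$, this is caused by a candidate in epoch $l$ and an address in the head. Both are unchanged in $\bx'$, so $y_{j,l}(\bx')=1$. It follows that $F_\tau(\bx')\ge F_i(\bx)$, and thus $f_\cS(\bx')\le2^{-F_i(\bx)}$.

The number $w_i(\bx)$ is the marginal probability of an assignment to $U_i$. It is therefore at most the sum of $\PB(\bx')$ over these at most $2^N$ assignments $\bx'$. This gives
\[
\log(Zw_i(\bx))\le-F_i(\bx)+2^N+N .
\]
In the other direction, $w_i(\bx)\ge\PB(\bx,\bh(\bx))\ge2^{-b}\PB(\bx)$. We also have $b\le N$ and $F_\tau-F_i\le2^{N+1}\lambda_{i+1}$. Hence
\[
\log(Zw_i(\bx))\ge-F_i(\bx)-2^{N+1}\lambda_{i+1}-2^N-N .
\]
Both errors are at most $2^{N+2}\lambda_{i+1}=\lambda_i/8$.
\end{proof}

Let $n_i=|U_i\setminus U_{i-1}|$. There are at most $b$ hidden variables, so $\sum_in_i\le T+b\le2T$.

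\begin{lemma}\label{lem:differences}
For each $i\in1:\tau$ there is a set $\Delta_i$ of at most $V^{2n_i}$ integers, not depending on $\bv$, with the following property. If $\bx=\bx(\bv,\bz)$ and $\bx'=\bx(\bv,\bz')$ have the same witness, and $\bz$ and $\bz'$ agree on $G_1,\ldots,G_{i-1}$, then $d_i(\bx)-d_i(\bx')\in\Delta_i$.
\end{lemma}
\begin{proof}
Let $\Delta_i$ consist of the integers within $1/4$ of some number $\lambda_i^{-1}\log(\pi'/\pi)$, where each of $\pi$ and $\pi'$ is a product of $n_i$ positive CPD entries. There are at most $V^{2n_i}$ such numbers, and each contributes at most one integer.

The two assignments, with their common witness, agree on $U_{i-1}$. So $w_{i-1}(\bx)=w_{i-1}(\bx')$, and $w_i(\bx')/w_i(\bx)$ has the form $\pi'/\pi$. By Eq.~\ref{eq:test} we also have $F_{i-1}(\bx)=F_{i-1}(\bx')$. Applying Lemma~\ref{lem:sandwich} to both assignments yields
\[
\big|\log(\pi'/\pi)-\lambda_i\big(d_i(\bx)-d_i(\bx')\big)\big|\le\lambda_i/4 .\qedhere
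\]
\end{proof}

We now choose $\bv$ so that large changes in $\bz$ produce differences outside these sets. Put $\delta_i=(2n_i\log V+4T)/(\tau g)$. By Eq.~\ref{eq:assume} and $g\ge1600$,
\begin{equation}\label{eq:radius}
\sum_{i=1}^\tau\delta_i\le\frac{4T\log V}{\tau g}+\frac{4T}g\le\frac T{200}\le\frac{|G|}{10}.
\end{equation}

\begin{lemma}\label{lem:values}
There is a $\bv$ such that, for every $i\in1:\tau$ and every $\varepsilon\in\{-1,0,1\}^{G_i}$ with at least $\delta_i$ nonzero entries,
\[
\sum_{Y\in G_i}\varepsilon_Y\,\val_{j(Y)}(\bv)\notin\Delta_i .
\]
\end{lemma}
\begin{proof}
Choose $\bv$ uniformly at random, and fix $i$ and $\varepsilon$. The blocks $j(Y)$ with $\varepsilon_Y\ne0$ are distinct. They contain at least $\delta_i\tau g$ value variables, of which at most $T$ are in the tail. The sum is therefore a linear form in at least $\delta_i\tau g-T$ random bits, and its coefficients are distinct powers of two up to sign. Such a form is injective on these bits: the lowest power at which two bit vectors differ cannot be cancelled by higher ones. So the sum lies in $\Delta_i$ with probability at most
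\[
V^{2n_i}\,2^{T-\delta_i\tau g}=2^{-3T}.
\]
There are at most $\tau3^t\le3^T$ pairs $(i,\varepsilon)$, and $3^T2^{-3T}<1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Fix $\bv$ from Lemma~\ref{lem:values}. For a hidden assignment $\bh$, let $\mathcal Z_\bh$ be the set of $\bz$ for which $\bx(\bv,\bz)$ has witness $\bh$. By Eq.~\ref{eq:test} and Lemmas~\ref{lem:differences} and~\ref{lem:values}, two members of $\mathcal Z_\bh$ that agree on $G_1,\ldots,G_{i-1}$ differ in fewer than $\delta_i$ places of $G_i$.

For every $i$ and every pattern on $G_1,\ldots,G_{i-1}$ that occurs in $\mathcal Z_\bh$, fix one reference member with that pattern. Encode $\bz\in\mathcal Z_\bh$ by marking, for each $i$, the places of $G_i$ where $\bz$ differs from the reference for its own earlier pattern. The marks determine $\bz$, one epoch after another. By Eq.~\ref{eq:radius} there are at most $|G|/10$ marks. The binary entropy of $1/10$ is below $1/2$, so
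\[
|\mathcal Z_\bh|\le\sum_{l\le|G|/10}\binom{|G|}l\le2^{|G|/2}.
\]
The $2^b$ sets $\mathcal Z_\bh$ cover $\{0,1\}^G$. Hence $b\ge|G|/2\ge T/40$, contrary to Eq.~\ref{eq:assume}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
For large $N$, the hypotheses give $b+\tau\le2cN/\log(2\tau)$. Let $g$ be the largest power of two that is at most $N/(10^5(b+\tau))$. Then $g\le N/(600\tau)$ and
\[
g>\frac N{2\cdot10^5(b+\tau)}\ge2500\log(2\tau),
\]
so $g$ is admissible. By Eq.~\ref{eq:params}, $b<N/(10^5g)<T/40$. Proposition~\ref{prop:fixed} now gives $\log V>\tau g/1600>c\tau N/(b+\tau)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:consistent}]
Add a variable $X_0$ that is never negated. Start from $q_0=\frac12\ind_{x_0}$, and let $q_{l+1}$ be the product of two unary sums of weight 1 over $q_l$. Then $q_l=2^{-2^l}\ind_{x_0}$. Every exponent in Eq.~\ref{eq:block} is a sum of at most $\tau$ distinct powers $2^l$ with $l=O(\tau N)$. Replace each factor in that equation by
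\[
\ind_{\bar x_n}\ind_{x_0}+\ind_{x_n}\ind_{x_0}\prod_lq_l,
\]
with the product taken over the corresponding $l$. The size grows by a factor $O(\tau)$. Whenever $X_0$ enters the scope of a sum, it enters the scopes of all its children, so the SPN stays complete. Only $X_0$ is shared between the children of a product, so the SPN is consistent.

Its distribution is $\PS$ with $X_0=1$ appended. In a BN within a finite factor of it, $X_0=1$ with probability one. Delete $X_0$ from that BN and substitute 1 for it in the other CPDs. This preserves the distribution of the remaining variables and increases neither $b$ nor $V$, so Thm.~\ref{thm:lower} applies.
\end{proof}

\subsection{Upper Bound}
Let $\cS$ be any complete and decomposable SPN. Remove the nodes that compute zero. \citet{zhao} show that the weights of each sum can be normalized without changing the size or the distribution, after which each node $v$ computes a distribution $P_v$ on its scope. We also make all products binary. This changes the size by a constant factor, and we let $s\ge2N$ be a bound on the new size.

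Write $|v|$ for the size of the scope of $v$. Denote the children of a product $p$ by $p_1$ and $p_2$, where $|p_1|\ge|p_2|$. Call $v$ \emph{large} if $|v|>m$, and \emph{small} otherwise. The next lemma is the standard step of depth reduction, in probabilistic form.

\begin{lemma}\label{lem:expand}
For each large $v$ there is a set $Q(v)$ of product nodes such that
\begin{equation}\label{eq:expand}
P_v=\sum_{p\in Q(v)}\alpha_{v,p}\,R_{v,p}\,P_{p_1}P_{p_2}.
\end{equation}
Here the $\alpha_{v,p}$ are positive and sum to 1, and $|p_1|,|p_2|\le|v|-m$. The factor $R_{v,p}$ is a distribution on $\scope(v)\setminus\scope(p)$, which has fewer than $m$ variables.
\end{lemma}
\begin{proof}
Walk down from $v$. At a sum, choose a child according to the weights. At a product $p$, stop if $|p_1|\le|v|-m$, and otherwise set $p_2$ aside and move to $p_1$. Scopes shrink only at products and a leaf has scope size $1\le|v|-m$, so the walk stops at some product $p$. It has $|p|>|v|-m$. Let $\alpha_{v,p}$ be the probability of stopping at $p$. Let $R_{v,p}$ be the average, given this event, of the product of the distributions set aside. Unfolding $P_v$ along the walk gives Eq.~\ref{eq:expand}.
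\end{proof}

An \emph{expansion} of a small node is empty. An expansion of a large node $v$ is a choice of $p\in Q(v)$ together with expansions of $p_1$ and $p_2$. Its \emph{pieces} are the factors $R_{v,p}$ of all its choices and the distributions of the small nodes that it reaches. Their scopes partition $\scope(v)$ and have size at most $m$. By Lemma~\ref{lem:expand}, we can sample from $P_v$ by making the choices with probabilities $\alpha$ and then sampling the pieces independently. Let $A(v)$ be the number of expansions of $v$.

\begin{lemma}\label{lem:count}
An expansion of a large node $v$ makes at most $2|v|/m-1$ choices. At the root, $\log A=O\big(\frac Nm\log\frac{2sm}N\big)$.
\end{lemma}
\begin{proof}
We use induction on $|v|$. If both $p_1$ and $p_2$ are large, there are at most $2(|p_1|+|p_2|)/m-1$ choices. If only one is large, there are at most $2(|v|-m)/m$. If neither is large, there is one. Each of these numbers is at most $2|v|/m-1$.

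An expansion is determined by its set of chosen nodes. Indeed, the first choice is the one with the largest scope, and the others are divided between $p_1$ and $p_2$ by their scopes. With $\kappa=\lfloor2N/m\rfloor\le s$, the root thus has at most $\sum_{l\le\kappa}\binom sl\le(es/\kappa)^\kappa$ expansions.
\end{proof}

To store an expansion in hidden bits, choose for each large $v$ a binary prefix code on $Q(v)$, with lengths $\ell_{v,p}$. Define $L(v)=0$ for small $v$, and
\[
L(v)=\max_{p\in Q(v)}\big(\ell_{v,p}+L(p_1)+L(p_2)\big)
\]
for large $v$. An expansion of $v$ is written in an interval of $L(v)$ bits. The interval holds the codeword of $p$, then an interval of length $L(p_1)$ for $p_1$, then one of length $L(p_2)$ for $p_2$, and then zeros. The bits $H_1,\ldots,H_L$ of the root interval are our hidden variables. We use the order $H_1,\ldots,H_L,X_1,\ldots,X_N$.

Say that a variable \emph{belongs to} a node of the expansion if it lies in the scope or the interval of that node. Alg.~\ref{alg:cpd} computes the CPDs. On inputs that follow no codeword, which have probability zero, it may return any distribution.

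\begin{algorithm}[htb]
\caption{CPD of a hidden or observable variable $W$}
\label{alg:cpd}
\begin{algorithmic}[1]
\STATE $v\leftarrow$ root of $\cS$
\WHILE{$v$ is large}
\STATE Read the interval of $v$ from its start until the bits form a codeword or the next bit is $W$
\IF{the bits read do not form a codeword}
\STATE \textbf{return} the law of the next code bit under $\alpha_{v,\cdot}$, given these bits
\ENDIF
\STATE $p\leftarrow$ the node named by the codeword
\IF{$W$ belongs to $p_1$ or $p_2$}
\STATE $v\leftarrow$ that child
\ELSIF{$W$ is hidden}
\STATE \textbf{return} the point mass at 0
\ELSE
\STATE \textbf{return} the law of $W$ under $R_{v,p}$, given the earlier variables of this piece
\ENDIF
\ENDWHILE
\STATE \textbf{return} the law of $W$ under $P_v$, given the earlier variables of this piece
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:adds}
These CPDs define a BN that is equivalent to $\cS$. It has ordered ADDs and size $2^m(s+L)^{O(1)}$.
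\end{lemma}
\begin{proof}
The hidden bits list the choices in depth-first order. Sampling them from their CPDs draws the codeword at each reached node $v$, bit by bit, with law $\alpha_{v,\cdot}$, and fills the unused bits with zeros. Given the hidden bits, the CPDs of the observable variables multiply to the product of the pieces, by the chain rule within each piece. So the BN is equivalent to $\cS$.

The algorithm reads variables in increasing order. While it reads hidden bits, its state consists of $v$, the position of the interval of $v$, and a prefix of a codeword. There are at most $s(L+1)(sL+1)$ states, and we make them the nodes of the ADD. There are at most $s^2+s$ possible pieces, and each needs a decision tree of size $O(2^m)$. The BN has $N+L$ such ADDs and at most $(N+L)^2$ edges.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
For the first part, note that $A(v)=\sum_{p\in Q(v)}A(p_1)A(p_2)$. By Kraft's inequality there is a prefix code with
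\[
\ell_{v,p}=\Big\lceil\log\frac{A(v)}{A(p_1)A(p_2)}\Big\rceil .
\]
The logarithms telescope over any expansion, and rounding adds at most 1 per choice. So $L\le\log A(\text{root})+2N/m$, and Lemmas~\ref{lem:count} and~\ref{lem:adds} give the claim. For $m=N$ the root is small and $L=0$.

For the second part, give every codeword the length $\ell=\lceil\log s\rceil$. The hidden bits then form at most $2N/m$ words of $\ell$ bits, and all intervals are aligned with these words. The walk of Alg.~\ref{alg:cpd} gives the conditional law of a whole word as an ordered ADD of size $s^{O(1)}$. Merge each group of $a$ consecutive words into one variable. Its CPD is a product of at most $a$ ordered ADDs, so it has size $s^{O(a)}$. Testing a merged variable in one step multiplies the size of any ADD by $O(2^{a\ell})=s^{O(a)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
Take $\tau=\lfloor\frac{\gamma-1}2\log N\rfloor$. For large $N$ we have $|\cS_{N,\tau}|\le N^\gamma$ and $\log(2\tau)\le2\log\log N$.

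The lower bound in the first part is Thm.~\ref{thm:lower}. For the upper bound, Thm.~\ref{thm:upper} uses at most $KN\log N/m$ hidden bits, for a constant $K$ that depends on $\gamma$. Take $m=\lceil KN\log N/b\rceil$ if $b\ge K\log N$, and $m=N$ otherwise.

For the second part, let $\cB$ be equivalent to $\cS_{N,\tau}$ with at most $k$ hidden variables, and put $\sigma=\log|\cB|\ge\log N$. Then $b(\cB)\le k\sigma$. If $k\sigma\le cN/\log(2\tau)$, Thm.~\ref{thm:lower} gives $\sigma(k\sigma+\tau)\ge c\tau N$. As $\tau=O(\sigma)$, this implies $\sigma=\Omega(\sqrt{(N\log N)/k})$. Otherwise $\sigma=\Omega(N/(k\log\log N))$, which implies the same bound in the stated range of $k$. For the upper bound, use the second part of Thm.~\ref{thm:upper} with $m=\lceil\sqrt{(N\log N)/k}\,\rceil$ and $a=\lceil2N/(km)\rceil$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Both upper bounds follow from Thm.~\ref{thm:upper} with $m=\lceil\log N\rceil$. If a BN of size at most $N^d$ is equivalent to $\cS_{N,\tau}$, Thm.~\ref{thm:lower} gives
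\[
b\ge\min\Big\{\frac{cN}{\log(2\tau)},\ \frac{c\tau N}{d\log N}-\tau\Big\}.
\]
Take $\tau=\lfloor\frac12\log\log N\rfloor$ for the size bound $N\log^3N$, and $\tau=\lfloor\frac{\gamma-1}2\log N\rfloor$ for the size bound $N^\gamma$.
\end{proof}

\section{Discussion}
The weights in Thm.~\ref{thm:lower} are short when stored as logarithms, but exponentially long when stored as fractions. The following observation shows that a lower bound on $V(\cB)$ requires long fractions.

\begin{proposition}\label{prop:precision}
Let $P$ be a distribution on $\{0,1\}^N$ whose probabilities are multiples of $1/M$, for an integer $M\ge2$. Then $P$ is represented exactly by a BN $\cB$ with $O(\log M)$ joint hidden states and $V(\cB)=O(N^2+\log M)$.
\end{proposition}
\begin{proof}
Let $\mu$ be a nonzero function from $\{0,1\}^N$ to the nonnegative integers. For a prefix $\pi$, let $\mu(\pi)$ be its total over all extensions of $\pi$. We construct from the top down an integer function $0\le\nu\le\mu$ that has at least a quarter of the mass of $\mu$, and whose conditional probabilities have denominators below $8N$.

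Let $\nu(\emptyset)$ be the largest power of two that is at most $\max\{1,\mu(\emptyset)/2\}$. For each prefix, let $u(\pi)$ be the largest power of two that is at most $\max\{1,\nu(\pi)/(4N)\}$. If $u(\pi)=1$, split $\nu(\pi)$ between the two children into any integers that do not exceed their $\mu$-masses. All descendants then also have $u=1$. If $u(\pi)>1$, split $\nu(\pi)$ in proportion to $\mu$, round the smaller share down to a multiple of $u(\pi)$, and give the rest to the other child. This increases the ratio $\nu/\mu$ by a factor of at most $1+1/(2N)$. Since $\frac12(1+1/(2N))^N<1$, we keep $\nu\le\mu$. The powers $u$ do not increase along a path, so by induction $u(\pi)$ divides $\nu(\pi)$ and both shares. As $\nu(\pi)/u(\pi)<8N$, the conditional probabilities have the required form.

Start with $\mu=MP$, subtract $\nu$, and repeat. Nothing is left after $O(\log M)$ rounds. Let one hidden root choose the round with probability $\nu(\emptyset)/M$, and let the observable variables follow the conditional probabilities of that round.
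\end{proof}

A decomposable SPN is multilinear in its weights. If it has polynomial size and rational weights of polynomial bit length, then $\log M$ is polynomial. So $O(\log N)$ hidden bits and polynomially many distinct numbers suffice. The ADDs in Proposition~\ref{prop:precision} may be exponentially large, and we leave open the trade-off between size and hidden bits for such weights.

Likewise, Thm.~\ref{thm:lower} tolerates a large relative error but says nothing about total variation distance. Any distribution can be approximated to total variation $\epsilon$ with no hidden variables and $O(N/\epsilon)$ distinct numbers, by rounding its conditional probabilities. The theorem also does not bound the size of CPDs that compute their entries arithmetically, such as neural networks.

One gap remains within our model. For polynomial-size SPNs and polynomial-size BNs, Corollary~\ref{cor:poly} leaves a factor of $\log\log N$. It comes from the addresses, which spend $\log\tau$ observable bits to name the epoch of one variable.

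\section{Conclusion}
ADDs alone do not make BNs as compact as SPNs. An exact conversion of polynomial size that handles arbitrary real weights must also introduce almost linearly many hidden bits, even for selective SPNs and whatever graph it builds. For SPNs of polynomial size and up to a small constant times $N/\log\log N$ hidden bits, we have determined the smallest attainable size up to a constant in the exponent. The BNs that attain it have edges among the observable variables and among the hidden ones. It would be interesting to know how many hidden variables are needed if the bipartite shape of \citet{zhao} must be kept.

\end{document}
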